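\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rn}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Limits of convex penalties on the multiplicative factors of multiple precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiplicative Graphical Lasso (Mglasso) of Bhowal, Paul, Basak and Das writes several precision matrices as $\Omega_l=\Theta\odot\Gamma_l$, requires the $\Gamma_l$ to average to one on the edges, and penalizes the two factors separately. Its guarantees are a supremum norm error of order $\delta=\sqrt{\log p/n}$ and no false edges. They assume nearly equal edge strengths. We determine how far this assumption can be relaxed for a fixed number of Gaussian populations. First, a star with three leaves shows that no tuning gives both guarantees uniformly below the boundary $|\Theta_{ij}|\asymp\delta\max_l|\Gamma_{l,ij}-1|^2$, although irrepresentability holds. Second, if $p$ is polynomial in $n$ and at least $n^\zeta$ with $\zeta>2/3$, the worst-case error is at least of order $(\log p/n)^{1/3}$ for every tuning. Other convex penalties, applied alike to all entries and populations, can at best replace the square by a first power and the exponent $1/3$ by $3/8$. The lower bounds allow data-dependent penalties. They cover every estimate that cannot be improved by changing one entry across the populations, including all global minimizers. We prove matching upper bounds for bounded-degree models sufficiently close to the identity. These hold for the global minimizer when $p/n$ is below a small constant, and under a spectral constraint whenever $\log p=o(n)$.
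\end{abstract}

\noindent\textbf{Keywords:} Precision matrix estimation; Shared support; Schur--Hadamard product; Biconvex penalties; Lower bounds; Model selection.

\tableofcontents

\section{Introduction}

The zeros of a Gaussian precision matrix encode conditional independence. For a single population with $p$ variables and $n$ observations, \citet{rav} showed that the graphical lasso has supremum norm error of order $\delta=\sqrt{\log p/n}$ and selects no false edge, under an irrepresentability condition and a bound on the degree. \citet{mein} showed that, without such a condition, the graphical lasso can select the wrong graph for every tuning.

Several methods extend this estimator to populations with a common graph. \citet{guo} factored each entry into a shared and an individual part, and put an $\ell_1$ penalty on both. \citet{dan} introduced the group graphical lasso, for which \citet{b25} gave supremum norm bounds. Recently, \citet{b26} proposed the Mglasso. It uses the factorization $\Omega_l=\Theta\odot\Gamma_l$, made identifiable by taking $\Theta$ to be the average of the $\Omega_l$. An $\ell_1$ penalty on $\Theta$ and a quadratic penalty on $\Gamma_{l,ij}-1$ lead to alternating convex updates. A related product form was used by \citet{choi} to impose heredity on interactions in regression. The main theorem of \citet{b26} gives the two conclusions above for a local minimizer, once the edge set has been identified. Their Assumption 6 requires in particular
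\begin{equation}\label{old}
|\Theta_{ij}|\gtrsim\delta^{1/4},\qquad |\Gamma_{l,ij}-1|=O(\delta^{1/4})
\end{equation}
on every edge. The edge strengths must therefore become equal across populations in the limit.

This paper asks how much of \eqref{old} is needed, and whether better penalties on the same two factors could remove it. We consider penalties on $\Gamma_{l,ij}-1$ that grow at least like a $q$-th power. The Mglasso has $q=2$, and convexity alone gives $q=1$. For a fixed number of Gaussian populations, we prove three results.
\begin{enumerate}
\item If the penalty treats the populations symmetrically, the two conclusions cannot both hold uniformly below the boundary $|\Theta_{ij}|\asymp\delta\max_l|\Gamma_{l,ij}-1|^q$ (Theorem \ref{T1}).
\item Suppose false edges are tolerated and $|\Gamma_{l,ij}-1|\le h$, with $h$ above a constant. The worst-case error is still at least of order $\min\{\delta h^{q/(q+2)},\delta^{(q+2)/(2q+2)}\}$, provided that $p$ is polynomial in $n$ and at least $n^\zeta$ for some $\zeta>2/3$ (Theorem \ref{T2}).
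\item Both bounds are attained, without knowledge of the edge set, on bounded-degree models sufficiently close to the identity. The estimator is the global minimizer if $p/n$ is small, and a spectrally constrained minimizer otherwise (Theorem \ref{T3}).
\end{enumerate}
Each lower bound uses one example that defeats all the penalties simultaneously. It applies to every entrywise minimizer, a notion defined below that includes the global minimizers. Separate graphical lassos achieve both conclusions on the same examples, so the loss is due to the form of the estimator.

The closest lower bounds that we know concern linear regression. \citet{zwj} proved slow prediction rates for coordinate-separable penalties, using ill-conditioned designs. \citet{bel} bounded the error of convex estimators from below by a noise barrier and a large signal bias, allowing data-driven tuning. Theorem \ref{T2} follows the same plan of setting noise against bias, but here the models are well conditioned and the induced penalty on $\Omega_l$ is not convex. For upper bounds, \citet{lw} treated nonconvex graphical lassos whose objective becomes convex under a spectral constraint, and \citet{zz} treated global minimizers of concave penalties in regression. We borrow the spectral constraint from the first paper, and our Lemma \ref{Lnoise} plays the role of the null consistency condition of the second.

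Section \ref{S2} defines the penalties and the estimators. Section \ref{S3} states the results, and Section \ref{S4} applies them to the Mglasso and its variants. The theorems are proved in the supplementary material at the end.

\section{Penalties on the multiplicative factors}\label{S2}

\subsection{Problem setup}

There are $L\ge2$ independent populations. Population $l$ provides $n$ independent observations from $N_p(0,\Sigma^0_l)$, with sample covariance matrix $S_l$ and precision matrix $\Omega^0_l$. For a tuple $\Omega=(\Omega_1,\dots,\Omega_L)$, collect the $(i,j)$ entries in the vector $\omega_{ij}=(\Omega_{l,ij})_{l\le L}$. For $x\in\R^L$ with average $\bar x$, put
\[
x^\perp=x-\bar x\one,\qquad g(x)=x^\perp/\bar x\quad(\bar x\ne0),\qquad g(0)=0 .
\]
Then $\Theta_{ij}=\bar\omega_{ij}$, and $(\Gamma_{l,ij}-1)_{l\le L}=g(\omega_{ij})$ when $\Theta_{ij}\neq 0$.

\begin{definition}
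(Convex pairs) Let $1\le q\le2$. A \emph{convex pair of order $q$} consists of an even convex function $\phi:\R\to[0,\infty)$ with $\phi(0)=0$, and a convex function $\psi:\one^\perp\to[0,\infty)$ with
\[
\psi(sg)\le s^q\psi(g),\qquad 0\le s\le1 .
\]
The pair is \emph{symmetric} if $\psi$ is invariant under permutations of the $L$ coordinates.
\end{definition}

For $q=1$, the displayed inequality holds for every convex $\psi$ with $\psi(0)=0$. Given a pair, define $P(x)=\phi(\bar x)+\psi(g(x))$. When $\bar x=0$ and $x\ne0$, the vector $x$ has no factorization and we set $P(x)=\infty$. On positive definite tuples, the objective is
\begin{equation}\label{Q}
Q(\Omega)=\mathcal L(\Omega)+\sum_{i\ne j}P(\omega_{ij})+\sum_i\psi(g(\omega_{ii})),\qquad
\mathcal L(\Omega)=\sum_{l=1}^L\{\operatorname{tr}(S_l\Omega_l)-\log\det\Omega_l\}.
\end{equation}
The main example is
\begin{equation}\label{power}
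\phi(\theta)=\lambda|\theta|,\qquad \psi(g)=\mu\|g\|^q ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The case $q=2$ is the Mglasso, problem (1) of \citet{b26}. As in their algorithm and optimality conditions, the diagonal of $\Theta$ is not penalized.

\subsection{Entrywise minimizers}

Fix a constant $r\in(0,1/8]$, which may be arbitrarily small.

\begin{definition}
(Entrywise minimizers) A tuple $\hat\Omega$ with $Q(\hat\Omega)<\infty$ is an \emph{entrywise minimizer} if $Q$ cannot be lowered by changing a single vector $\hat\omega_{ij}=\hat\omega_{ji}$ by at most $r$ in Euclidean norm.
\end{definition}

Every global minimizer is an entrywise minimizer. So is a minimizer over the supremum norm ball of radius $2r$ around the truth, whenever its error is at most $r$. Our lower bounds therefore cover minimization over a ball of fixed radius as well.

Write $\hat\Sigma_l=\hat\Omega_l^{-1}$ and $f_{ij}=(\hat\Sigma_{l,ij}-S_{l,ij})_{l\le L}$. Let $\hat\theta_{ij}$ be the average of $\hat\omega_{ij}$, and let $\hat g_{ij}=g(\hat\omega_{ij})$.

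\begin{lemma}\label{Lopt}
(Optimality conditions) Let $\hat\Omega$ be an entrywise minimizer. If $\hat\omega_{ij}\ne0$, then
\begin{equation}\label{kkt}
\ip{f_{ij}}{\one+\hat g_{ij}}\in\partial\phi(\hat\theta_{ij}),\qquad
\hat\theta_{ij}f_{ij}^\perp\in\partial\psi(\hat g_{ij}),
\end{equation}
with $\partial\phi$ replaced by $\{0\}$ when $i=j$. If all the diagonal entries of the $\hat\Sigma_l$ are at most $2$, then for all $i\ne j$ and $\|x\|\le r$,
\begin{equation}\label{move}
\ip{f_{ij}}{x}\le P(\hat\omega_{ij}+x)-P(\hat\omega_{ij})+16\|x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In the coordinates $\omega_{ij}=\theta(\one+g)$, the objective is a smooth function plus a convex one. Varying $\theta$ and $g$ separately gives \eqref{kkt}. Next, adding $x$ to $\hat\omega_{ij}$ multiplies $\det\hat\Omega_l$ by $(1+z_+)(1+z_-)$, where
\[
z_\pm=x_l\{\hat\Sigma_{l,ij}\pm(\hat\Sigma_{l,ii}\hat\Sigma_{l,jj})^{1/2}\},\qquad |z_\pm|\le4|x_l|\le1/2 .
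\]
Since $-\log(1+z)\le-z+z^2$ on this range, $\mathcal L$ changes by at most $-2\ip{f_{ij}}x+32\|x\|^2$. The penalty of the pair appears twice in \eqref{Q}, which gives \eqref{move}.
\end{proof}

\section{Asymptotics}\label{S3}

\subsection{Notations}

For a matrix $X$, we write $\|X\|_\infty$ for the largest absolute entry and $\rn X$ for the largest absolute row sum. The Frobenius, spectral and nuclear norms are $\|X\|_F$, $\|X\|_\op$ and $\|X\|_*$. Put
\[
\err(\hat\Omega)=\max_l\|\hat\Omega_l-\Omega_l^0\|_\infty,\qquad
u=\Big(1,-\frac1{L-1},\dots,-\frac1{L-1}\Big)\in\one^\perp .
\]
Note that $1\le\|u\|^2\le2$. A \emph{false edge} is a pair $i\neq j$ with $\hat\omega_{ij}\ne0=\omega^0_{ij}$.

Throughout, $L$, $q$, $r$ and an integer $d\ge4$ are fixed, while $n,p\to\infty$ with $\delta=\sqrt{\log p/n}\to0$. ``With high probability'' means with probability tending to one.

\subsection{Model class}

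\begin{definition}
For $0<\rho\le1/10$ and $1\le h\le\infty$, the class $\mathcal M(\rho,h)$ consists of the tuples $\Omega^0$ such that:
\begin{enumerate}
\item the $\Omega^0_l$ have a common off-diagonal support $E$ and at most $d$ non-zero entries per row;
\item $\rn{\Omega_l^0-I}\le\rho$ for every $l$;
\item $\Theta^0_{ij}\ne0$ and $\max_l|\Gamma^0_{l,ij}-1|\le h$ for every $(i,j)\in E$.
\end{enumerate}
\end{definition}

\begin{Remark}\label{Reasy}
These models are easy to estimate one population at a time. Their eigenvalues lie in $[0.9,1.1]$, and $\rn{\Sigma^0_l\otimes\Sigma^0_l-I}\le(10/9)^2-1<1/4$. Irrepresentability therefore holds with $\alpha=2/3$, and Assumptions 1--3 and 5 of \citet{b26} are satisfied. By Theorem 1 of \citet{rav}, separate graphical lassos have error $O(\delta)$ and no false edge with high probability, on all of $\mathcal M(\rho,\infty)$.
\end{Remark}

The following condition will take the place of \eqref{old}.

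\begin{assumption}\label{A1}
(Signal against heterogeneity) For every $(i,j)\in E$,
\[
|\Theta^0_{ij}|\ \ge\ \delta\,\max_l|\Gamma^0_{l,ij}-1|^q .
\]
\end{assumption}

When only a bound $h$ on the heterogeneity is available, the relevant rate is
\begin{equation}\label{eps}
\epsilon_q(h)=\min\big\{\delta\,h^{q/(q+2)},\ \delta^{(q+2)/(2q+2)}\big\}.
\end{equation}
The two terms are equal at $h_*=\delta^{-(q+2)/(2q+2)}$, and $\delta\le\epsilon_q(h)\le\delta^{2/3}$.

\subsection{Main results}

Our first example is a star with hub $1$ and leaves $2,3,4$. All other vertices are isolated and all diagonal entries equal one. With $b=\rho/9$, the edges are
\begin{equation}\label{star}
\omega^0_{12}=\theta\one+vu,\qquad \omega^0_{13}=2b\one+bu,\qquad \omega^0_{14}=4b\one .
\end{equation}
Assumption \ref{A1} holds on the first edge exactly when $|\theta|\ge(\delta v^q)^{1/(q+1)}$.

\begin{theorem}\label{T1}
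(Lower bound for selection) For every $\rho\in(0,1/10]$ there is a constant $c_0>0$ with the following property. In \eqref{star}, let
\[
0<v\le b,\qquad v/\delta\to\infty,\qquad 0\le\theta\le c_0(\delta v^q)^{1/(q+1)} .
\]
Then, with high probability, simultaneously for all symmetric convex pairs of order $q$, every entrywise minimizer has a false edge or satisfies $\err(\hat\Omega)>c_0v$.
\end{theorem}

For $\theta>0$ and large $n$, this model belongs to $\mathcal M(\rho,\infty)$. Taking $v=b$ shows that an entrywise minimizer with no false edge is not even consistent. Taking also $\theta=0$ gives one fixed star, with shared support but no exact factorization, on which this failure persists as $n,p\to\infty$.

The second theorem shows that tolerating false edges does not restore the rate $\delta$.

\begin{theorem}\label{T2}
(Lower bound for estimation) Suppose $n^\zeta\le p\le n^{\zeta'}$ for constants $\zeta'\ge\zeta>2/3$. For every $\rho\in(0,1/10]$ there are constants $c_0>0$ and $h_0$ with the following property. For any $h=h_n\in[h_0,\infty]$ and large $n$, there is a model in $\mathcal M(\rho,h)$ with three edges on which, with high probability, simultaneously for all convex pairs of order $q$, every entrywise minimizer satisfies
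\[
\err(\hat\Omega)>c_0\,\epsilon_q(h).
\]
\end{theorem}

In both theorems the event of high probability does not depend on the penalty. The penalty may thus be selected by EBIC, by cross-validation, or with knowledge of the truth.

The next theorem shows that both bounds are sharp up to constants.

\begin{theorem}\label{T3}
(Matching upper bounds) There are positive constants $\rho_0,c_1,A,C$, depending only on $d$ and $L$, with the following property. Let $\Omega^0\in\mathcal M(\rho_0,h)$ with $1\le h\le\infty$, and use the pair \eqref{power}. Let $\hat\Omega$ be either
\begin{itemize}
\item[(i)] a global minimizer of $Q$, if $p\le c_1n$; or
\item[(ii)] a minimizer of $Q$ subject to $\Omega_l\preceq2I$ for all $l$, with no further restriction on $p$.
\end{itemize}
For each of the following tunings, with high probability, such minimizers exist, and all of them are entrywise minimizers with the stated properties.
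\begin{enumerate}
\item If Assumption \ref{A1} holds, $\lambda=A\delta$ and $\mu=\lambda^2$, then $\err(\hat\Omega)\le C\delta$ and $\hat\Omega$ has no false edge.
\item If $\lambda=A\epsilon_q(h)$ and $\mu=(A\delta)^{q+2}/\lambda^q$, then $\err(\hat\Omega)\le C\epsilon_q(h)$.
\end{enumerate}
\end{theorem}

\begin{Remark}
Closeness to the identity is stronger than the irrepresentability assumed by \citet{b26}, and we treat only Gaussian data. The bound on the degree, however, is implicit in their assumptions when their constant $C_1$ stays away from zero. Their Assumption 6 gives a row of $\Theta^0$ with $d$ non-zero entries a squared norm of at least $\sqrt{C_1d}$, while their eigenvalue assumption bounds this norm.
\end{Remark}

\section{Applications}\label{S4}

\subsection{Application to the Mglasso}

Table \ref{tab} collects the consequences on the models and in the range of dimensions common to the three theorems. In particular, the Mglasso can be tuned to have error $O(\delta)$ on $\mathcal M(\rho_0,h)$ if and only if $h$ stays bounded. No lower bound on the signal is needed for this.

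\begin{table}[ht]
\centering
\caption{Sharp orders under optimal tuning. The first row is the smallest $|\Theta_{ij}^0|$ that guarantees consistency without false edges when strengths may differ by a constant.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Mglasso ($q=2$) & Best symmetric pair ($q=1$)\\
\midrule
Smallest average strength & $(\log p/n)^{1/6}$ & $(\log p/n)^{1/4}$\\
Error for $1\le h\le h_*$ & $h^{1/2}\sqrt{\log p/n}$ & $h^{1/3}\sqrt{\log p/n}$\\
Error for $h=\infty$ & $(\log p/n)^{1/3}$ & $(\log p/n)^{3/8}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
(Tuning) The first part of Theorem \ref{T3} takes $\mu\asymp\delta^2$, whereas the experiments of \citet{b26} take $\lambda\asymp\mu\asymp\delta$. With the latter choice, every local minimizer has, with high probability, error at least of order $(\log p/n)^{1/8}$ on the star \eqref{star} with $v=b$ and $0\le\theta\le\delta$. Indeed, suppose that the error is at most $t$, where $\delta\le t=o(1)$. Lemma \ref{Lcov} below uses only \eqref{kkt} and gives $\|f_{12}\|=O(t)$. Then \eqref{kkt} gives $2\mu\|\hat\omega_{12}^\perp\|^2/|\hat\theta_{12}|^3\le\lambda+O(t)$. Since $|\hat\theta_{12}|\le2t$, it follows that $\mu=O(t^4)$.
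\end{Remark}

\subsection{Application to other penalties and normalizations}

\begin{Remark}
(Other weights, SCAD and MCP) The proof of Theorem \ref{T2} applies when $\bar x$ is any fixed weighted average with non-negative weights. One only replaces $u$ by a vector with $\bar u=0$ and $\|u\|_\infty=1$. This covers the normalization $\Theta=\Omega_1$ by a reference population. The proof also applies when $\phi\geq0$ is even, vanishes at zero, and only $\phi(\theta)+k\theta^2$ is convex for a fixed $k$. It suffices to apply its Step 1 to this sum. Hence SCAD or MCP on $\Theta$, with a fixed concavity parameter, does not improve the rate.
\end{Remark}

\begin{Remark}
(The role of identifiability) Suppose that the normalization is dropped, and that each off-diagonal entry receives the penalty $\frac\lambda2(\Theta_{ij}^2+\sum_l\Gamma_{l,ij}^2)$. Minimizing over factorizations gives the group penalty $\lambda\|\omega_{ij}\|$; see \citet{hoff} and \citet{kolb}. With $\lambda=A\delta$, this penalty satisfies \eqref{pen} below, which is the only inequality for the penalty that the proof of Theorem \ref{T3} needs. It therefore gives error $O(\delta)$ and no false edge on all of $\mathcal M(\rho_0,\infty)$. So convex penalties on the two factors can reach the rate $\delta$ once the normalization is removed.
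\end{Remark}

\section{Conclusion}

On bounded-degree Gaussian models close to the identity, the near-equality of edge strengths assumed for the Mglasso can be replaced by $|\Theta^0_{ij}|\ge\delta\max_l|\Gamma^0_{l,ij}-1|^2$, and this order is sharp. Without such a condition, and in the dimensions of Theorem \ref{T2}, the best worst-case error is $(\log p/n)^{1/3}$ for the Mglasso and $(\log p/n)^{3/8}$ over all convex pairs.

The two lower bound theorems do not cover local minimizers that fail to be entrywise minimizers, and we make no claim about which point the ADMM algorithm reaches. It also remains open whether the upper bounds hold under irrepresentability alone, and how the exponents change when $L$ grows.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of the theorems and relevant lemmas}

Write $W_l=S_l-\Sigma^0_l$ and $D_l=\hat\Sigma_l-\Sigma^0_l$, so that $f_{ij}=(D_{l,ij}-W_{l,ij})_{l\le L}$. Besides Gaussian concentration for Lipschitz functions, we use two standard bounds \citep[Chapters 4--6]{ver}. Their constants are absolute because $\|\Sigma_l^0\|_\op\le2$. For a fixed symmetric $U$, with probability at least $1-2e^{-z}$,
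\begin{equation}\label{HW}
|\ip{W_l}U|\le C\big(\|U\|_F\sqrt{z/n}+\|U\|_\op\,z/n\big).
\end{equation}
In particular, $\|W_l\|_\infty\le C\delta$ with high probability. Also, for $m\le n$, a fixed $m\times m$ principal submatrix of $W_l$ has spectral norm at most $C\sqrt{m/n}$ with probability at least $1-2e^{-m}$.

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
The idea is that keeping the pair $(2,4)$ at zero forces $\psi$ to be small compared with $\phi$. The shrinkage caused by $\phi$ then creates a gradient at the pair $(3,4)$ that differs across populations, and $\psi$ is too small to keep this pair at zero.

The constants $C$, and those in $O(\cdot)$, depend only on $L$ and $\rho$. The constant $c_0$ is taken small in terms of them and of $r$. With high probability,
\begin{equation}\label{ev}
\max_l\max_{i,j\le4}|W_{l,ij}|\le c_0\delta,\qquad \max_{j>5}\sum_lS_{l,5j}\ge\delta .
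\end{equation}
The first bound holds because these entries are $O_p(n^{-1/2})$. For the second, condition on coordinate $5$. The $p-5$ sums are then independent centered normal variables with variance $\sum_lS_{l,55}/n$, which is at least $1/n$ with high probability.

Assume \eqref{ev}, and suppose that an entrywise minimizer has no false edge and has error at most $c_0v$. Each $\hat\Omega_l$ is then block diagonal, so $\|D_l\|_\infty=O(c_0v)$ and \eqref{move} applies. Put
\[
\hat u=\hat\omega_{12}^\perp/v=u+O(c_0),\qquad \hat\theta=\hat\theta_{12},\qquad \hat g=\hat g_{12}.
\]
Since $\hat u\ne0$ and $Q(\hat\Omega)<\infty$, we have $\hat\theta\ne0$; let $\sigma$ be its sign. For large $n$ we have $\delta\le v$, and thus
\[
|\hat\theta|\le2c_0v,\qquad \hat g=v\hat u/\hat\theta,\qquad \|\hat g\|\ge1/(4c_0).
\]

\begin{lemma}\label{Lsym}
(Symmetric penalties) There is a constant $c_L>0$ such that every convex, permutation invariant $\psi$ on $\one^\perp$ satisfies $\psi(g')\le\psi(g)$ whenever $\|g'\|\le c_L\|g\|$.
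\end{lemma}

\emph{Step 1: gradients on the star.} By \eqref{kkt}, $y=\hat\theta f_{12}^\perp$ is a subgradient of $\psi$ at $\hat g$. Define $M=\ip y{\hat g}/|\hat\theta|$. Convexity and $\psi(0)=0$ give
\begin{equation}\label{psiM}
0\le\psi(\hat g)\le|\hat\theta|M .
\end{equation}
By Lemma \ref{Lsym}, $\ip y{g'}\le\ip y{\hat g}$ whenever $\|g'\|\le c_L\|\hat g\|$. Hence $\|f_{12}^\perp\|\le M/(c_L\|\hat g\|)=O(c_0M)$.

Now let $e$ be one of the edges $(1,3)$, $(1,4)$, or a diagonal pair $(i,i)$ with $i\le4$. Then $\hat\theta_e\ge b$ and $\|\hat g_e\|\le1$. Every subgradient of $\psi$ at $\hat g_e$ has norm at most $\sup_{\|g'\|\le2}\psi(g')$, which is at most $\psi(\hat g)$ by Lemma \ref{Lsym}. So $f_e^\perp=O(c_0M)$ by \eqref{kkt} and \eqref{psiM}.

Let $\nu=\ip{f_{14}}{\one+\hat g_{14}}\in\partial\phi(\hat\theta_{14})$. Since $\hat\theta_{14}\ge3b$, the function $\phi$ is $\nu$-Lipschitz on $[-3b,3b]$. With $F_j=\ip{f_{1j}}\one$, the first condition in \eqref{kkt} now gives, for $i\le4$ and $2\le j\le4$,
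\begin{equation}\label{forces}
\begin{gathered}
f_{ii}=O(c_0M),\qquad f_{1j}=(F_j/L)\one+O(c_0M),\\
|F_2+\sigma M|\le\nu,\qquad |F_3|\le\nu+O(c_0M),\qquad F_4=\nu+O(c_0M).
\end{gathered}
\end{equation}

\emph{Step 2: gradients off the star.} Take $x=s\one$ in \eqref{move} and let $s\to0$ from both sides. This gives
\begin{equation}\label{zero}
|\ip{f_{ij}}\one|\le\nu\qquad\text{whenever }\hat\omega_{ij}=0 .
\end{equation}
At the pairs $(5,j)$, \eqref{zero} and \eqref{ev} yield $\nu\ge\delta$. Thus $W_{l,ij}=O(c_0\nu)$ for $i,j\le4$.

For distinct leaves $j,k$, both $\Sigma^0_l$ and $\hat\Sigma_l$ satisfy the Markov identity $\Sigma_{jk}=\Sigma_{1j}\Sigma_{1k}/\Sigma_{11}$. Moreover, $\Sigma^0_{l,1j}/\Sigma^0_{l,11}=-\Omega^0_{l,1j}$. Expand the identity to first order. The increments $D_{l,1j}$ and $D_{l,11}$ are both $O(c_0)$ and $O(M+\nu)$, so the remainder is $O(c_0(M+\nu))$. Using \eqref{forces}, we obtain
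\begin{equation}\label{leak}
f_{jk}=-\frac1L\big(F_j\,\omega^0_{1k}+F_k\,\omega^0_{1j}\big)+O(c_0(M+\nu)).
\end{equation}
At the pair $(2,4)$, \eqref{zero} and \eqref{leak} give $|4bF_2+\theta F_4|\le\nu+O(c_0(M+\nu))$. Hence $M\le|F_2|+\nu\le C\nu+Cc_0M$, and so $M\le C\nu$. At the pair $(3,4)$, \eqref{leak} then gives
\begin{equation}\label{f34}
f_{34}=O(\nu),\qquad f_{34}^\perp=-(b\nu/L)\,u+O(c_0\nu).
\end{equation}

All entries of $D_l$ in the $4\times4$ block are now known to be $O(\nu)$. Inverting this block gives $|\hat\theta|\le\theta+C\nu$. Also $\nu\le C\|f_{14}\|\le Cc_0v$. The bound on $\theta$ and the inequality $\delta\le\nu$ therefore imply
\begin{equation}\label{thetahat}
|\hat\theta|^{q+1}\le C(\theta^{q+1}+\nu^{q+1})\le Cc_0\,\nu v^q .
\end{equation}

\emph{Step 3: adding the edge $(3,4)$.} Let $\beta=c_0^{1/4}$ and $x=-\beta\nu(\hat u+\sigma\beta\one)$. Then $\|x\|\le r$ and $|\bar x|=\beta^2\nu$. Moreover, $g(x)=s\hat g$ with $s=|\hat\theta|/(\beta v)\le1$. By \eqref{psiM} and \eqref{thetahat},
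\[
P(x)\le\beta^2\nu^2+s^q|\hat\theta|M\le\beta^2\nu^2+Cc_0\beta^{-2}\nu^2\le C\beta^2\nu^2 .
\]
On the other hand, \eqref{f34} gives $\ip{f_{34}}x\ge\beta\nu^2(b/L-C\beta)$. Since $\nu>0$, inequality \eqref{move} forces $b/L\le C\beta$. This is false when $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We show that accuracy on three edges forces both penalties to be small. The estimate must then fit the differences between the sample covariances at the other pairs, which is incompatible with accuracy on the diagonal.

We may assume $\zeta<1$ and $h\le h_*$. Then $\epsilon=\epsilon_q(h)=\delta h^{q/(q+2)}$ and $\epsilon h\le1$. Fix $a>0$ with $\zeta-10a^2\zeta'>2/3$. The constants $C$ depend only on $L$, and $c_0$ is taken small in terms of $L$, $\rho$ and $a$. Put $t=c_0\epsilon$ and $h_0=c_0^{-3}$, so that
\begin{equation}\label{t}
\delta\le t\le\min\{c_0\delta h,\ \delta^{2/3}\},\qquad t^{q+2}=(c_0\delta)^{q+2}h^q .
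\end{equation}
The model has unit diagonal and the three edges
\[
\omega^0_{12}=8t\one,\qquad \omega^0_{34}=2t(\one+hu),\qquad \omega^0_{56}=2t(\one-hu).
\]
Since $th\le c_0$ and $h>L$, it belongs to $\mathcal M(\rho,h)$. Work on the event $\max_l\|W_l\|_\infty\le C\delta$, and suppose that some entrywise minimizer has error at most $t$.

\begin{lemma}\label{Lcov}
(Controlling $D_l$) Suppose $\rn{\Omega^0_l-I}\le1/10$ and $\|W_l\|_\infty=O(t)$ for all $l$, where $t=o(1)$. If $\hat\Omega$ satisfies \eqref{kkt} and $\err(\hat\Omega)\le t$, then $\|D_l\|_\infty=O(t)$, and every $m\times m$ submatrix of $D_l$ has nuclear norm $O(m\sqrt t)$.
\end{lemma}

In particular, $\|f_{ij}\|\le Ct$ for all $i,j$, and \eqref{move} applies for large $n$.

\emph{Step 1: $\phi$ is small.} Apply \eqref{move} at $(1,2)$ with $x=-\hat\omega_{12}$. This gives $\phi(\hat\theta_{12})\le Ct^2$. Since $\hat\theta_{12}\ge7t$, convexity shows that $\phi$ is $Ct$-Lipschitz on $[-6t,6t]$.

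\emph{Step 2: $\psi$ is small.} Let $\omega_+=\hat\omega_{34}$ and $\omega_-=\hat\omega_{56}$, with averages $\theta_\pm\in[t,3t]$. Put
\[
g_\pm=g(\omega_\pm),\qquad u_\pm=\omega_\pm^\perp/(2th)=\pm u+O(1/h).
\]
Adding $x=\theta_\pm\one$ to $\omega_\pm$ doubles the average and halves $g_\pm$. By \eqref{move} and Step 1, $\psi(g_\pm)-\psi(g_\pm/2)\le Ct^2$. Since $\psi(g_\pm/2)\le\psi(g_\pm)/2$, we get $\psi(g_\pm)\le Ct^2$.

\emph{Step 3: the estimate follows the noise.} Fix distinct $i,j>6$. Let $\sigma$ be the sign of $\hat\theta_{ij}$, with $\sigma=1$ if $\hat\omega_{ij}=0$. With $\beta=2c_0$, define
\[
x_\pm=\sigma\big(\beta\delta\,u_\pm+\beta^2\delta^2t^{-1}\one\big).
\]
Then $g(x_\pm)=s_\pm g_\pm$, where $s_\pm=\theta_\pm/(2\beta\delta h)\le t/(c_0\delta h)\le1$. Step 2 and \eqref{t} give
\[
\psi(g(x_\pm))\le Ct^{q+2}(c_0\delta h)^{-q}\le C\beta^2\delta^2 .
\]
By the choice of $\sigma$, the vector $g(\hat\omega_{ij}+x_\pm)$ is a convex combination of $\hat g_{ij}$ and $g(x_\pm)$. So adding $x_\pm$ raises the $\psi$ term by at most $\psi(g(x_\pm))$. By Step 1, it raises the $\phi$ term by at most $C\beta^2\delta^2$. Hence \eqref{move} gives $\ip{f_{ij}}{x_\pm}\le C\beta^2\delta^2$. Using $\|f_{ij}\|\le Ct$ and both choices of sign, we conclude that
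\begin{equation}\label{follow}
|\ip{f_{ij}}u|\le C(\beta\delta+t/h)\le Cc_0\delta\le a\delta .
\end{equation}

\emph{Step 4: contradiction.} Fix disjoint sets $\mathcal I,\mathcal J\subset\{7,\dots,p\}$ of size $m=\lfloor n^\zeta/3\rfloor$. Put
\[
\Xi=\sum_lu_l(S_l)_{\mathcal{IJ}},\qquad D=\sum_lu_l(D_l)_{\mathcal{IJ}},\qquad Z_{ij}=\sgn(\Xi_{ij})(|\Xi_{ij}|-a\delta)_+ .
\]
By \eqref{follow}, $\|D-\Xi\|_\infty\le a\delta$. Together with Lemma \ref{Lcov}, this gives
\begin{equation}\label{ZZ}
\|Z\|_F^2\le\ip ZD\le C\|Z\|_\op\,m\sqrt t .
\end{equation}

The matrix $Z$ depends only on the data. Conditionally on the coordinates in $\mathcal I$, the columns of $\Xi$ are independent $N(0,V/n)$ vectors, where $V=\sum_lu_l^2(S_l)_{\mathcal{II}}$. Since $m=o(n)$, we have $I/2\preceq V\preceq CI$ with high probability; condition on such a $V$.

For fixed unit vectors $y,y'$, the quantity $y^TZy'$ is an odd $1$-Lipschitz function of $\Xi$. Gaussian concentration and a union bound over two $1/4$-nets of the sphere give $\|Z\|_\op\le C\sqrt{m/n}$ with high probability.

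For large $p$, each entry satisfies $|\Xi_{ij}|\ge2a\delta$ with conditional probability at least $p^{-5a^2}$. The entries of a row are conditionally independent, and $mp^{-5a^2}$ is at least a positive power of $n$. A Chernoff bound for each row shows that, with high probability,
\[
\|Z\|_F^2\ge\tfrac12a^2\delta^2m^2p^{-5a^2}.
\]
Substituting both bounds into \eqref{ZZ}, and using $\delta^2\ge1/n$, we obtain
\[
t\ \gtrsim\ (m/n)\,p^{-10a^2}\ \gtrsim\ n^{\zeta-1-10a^2\zeta'} .
\]
The last exponent exceeds $-1/3$. This contradicts $t\le(\log p/n)^{1/3}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We reset all inaccurate rows of the minimizer at once. If there were any such row, this would lower the objective.

Let $H(z)=z^2/2$ for $|z|\le1$, and $H(z)=|z|-1/2$ otherwise. For symmetric $U$, let $\Phi(U)$ be the sum of $H$ over the eigenvalues of $U$. Equivalently,
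\begin{equation}\label{dual}
\Phi(U)=\max_{\|Y\|_\op\le1}\big\{\ip YU-\|Y\|_F^2/2\big\},
\end{equation}
where $Y$ need not be symmetric.

\begin{lemma}\label{Lcurv}
(Curvature) If $0\prec\Omega_l'\preceq2I$ and $\Omega'_l+U_l\succ0$ for all $l$, then
\[
\mathcal L(\Omega'+U)-\mathcal L(\Omega')\ge\sum_l\big\{\ip{S_l-(\Omega'_l)^{-1}}{U_l}+\Phi(U_l)/8\big\}.
\]
\end{lemma}

\begin{lemma}\label{Lnoise}
(Controlling $W_l$) There are absolute constants $C_0\ge1$ and $c_1>0$ such that, with high probability, for every $l$ we have $\|W_l\|_\infty\le C_0\delta$ and
\[
|\ip{W_l}U|\le\Phi(U)/32+C_0\sum_{i,j}\min\{\delta|U_{ij}|,\delta^2\}
\]
for all symmetric $U$ with $\|U\|_\op\le2$. If $p\le c_1n$, the same holds for all symmetric $U$.
\end{lemma}

Work on this event, and set $A=64L^2C_0$ and $\tau=A\delta$. Both tunings satisfy
\[
\tau\le\lambda,\qquad \mu=\tau^{q+2}/\lambda^q,\qquad \lambda^2/\tau\to0 .
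\]
Write $\rho=\rho_0$. The constants $C$ depend only on $d$ and $L$. We will choose a large constant $K$, and then a small $\rho$, in terms of them.

Minimizers exist because $Q$ is lower semicontinuous and has compact sublevel sets. Compactness follows from $S_l\succ0$ in case (i), and from the constraint in case (ii).

\emph{Step 1: an inequality for the penalty.} Define $\Omega^*$ by $\omega^*_{ij}=\omega^0_{ij}+\lambda\sgn(\Theta^0_{ij})\one$ on $E$, and $\omega^*_{ij}=\omega^0_{ij}$ elsewhere. Let $\bar E$ be $E$ together with the diagonal. Let $P_{ij}$ be the penalty of entry $(i,j)$ in \eqref{Q}, and put $\chi(x)=\min\{\tau\|x\|,\tau^2\}$. We claim that
\begin{equation}\label{pen}
P_{ij}(\omega^*_{ij}+x)-P_{ij}(\omega^*_{ij})\ge\frac{\chi(x)}{L+1}-C\lambda\|x\|\,\mathbb I\{(i,j)\in\bar E\}.
\end{equation}

First let $(i,j)\notin\bar E$, and assume $\bar x\ne0$, the other case being trivial. If $\|g(x)\|>\lambda/\tau$, then $\mu\|g(x)\|^q\ge\tau^2$. Otherwise, $\|x\|^2=\bar x^2(L+\|g(x)\|^2)$ gives $\lambda|\bar x|\ge\tau\|x\|/\sqrt{L+1}$.

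Now let $(i,j)\in\bar E$. Write $\theta^*$ for the average of $\omega^*_{ij}$, and $\gamma=\|g(\omega^*_{ij})\|$. We have
\begin{equation}\label{sur}
\mu(1+\gamma)^q\le C\lambda|\theta^*| .
\end{equation}
On the diagonal this follows from $\mu\le\lambda^2$, $\gamma\le C$ and $\theta^*\geq0.9$. On $E$ we have $|\theta^*|=|\Theta^0_{ij}|+\lambda$. For the first tuning, Assumption \ref{A1} gives $\gamma^q\le L|\Theta^0_{ij}|/\delta$, which implies \eqref{sur}. For the second, $\mu=\lambda^2\min(h,h_*)^{-q}$ and $\gamma\le C\min(h,1/\lambda)\le C\min(h,h_*)$, which again implies it.

With $s=\|x\|/|\theta^*|$, whenever $g(\omega^*_{ij}+x)$ is defined we have
\[
\|g(\omega^*_{ij}+x)\|\ge\frac{\gamma-s}{1+s}\ge\gamma-s(1+\gamma).
\]
So the $\psi$ term decreases by at most $q\mu(1+\gamma)^qs\le C\lambda\|x\|$. The $\phi$ term decreases by at most $\lambda\|x\|$, and $\chi(x)\le\lambda\|x\|$. This proves \eqref{pen}.

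\emph{Step 2: resetting the inaccurate rows.} Put $x_{ij}=\hat\omega_{ij}-\omega^*_{ij}$. Define
\[
B_1=\Big\{i:\sum_j\chi(x_{ij})>K\lambda^2\Big\},\qquad
r_i^2=\sum_{j\notin B_1}\|x_{ij}\|^2\,\mathbb I\{\|x_{ij}\|>\tau\},
\]
and let $B_2=\{i\notin B_1:r_i^2>K\lambda^2\}$ and $B=B_1\cup B_2$. Let $\mathcal B$ be the set of pairs with at least one index in $B$. Let $\Omega'$ agree with $\Omega^*$ on $\mathcal B$ and with $\hat\Omega$ elsewhere, and put $U_l=\hat\Omega_l-\Omega'_l$.

For $i\notin B$, separating the entries above and below $\tau$ gives
\begin{equation}\label{rows}
\sum_{j\notin B}\|x_{ij}\|^2\le2K\lambda^2,\qquad \sum_{j\notin B}\|x_{ij}\|\le2K\lambda^2/\tau .
\end{equation}
Hence $\rn{\Omega'_l-\Omega^0_l}=o(1)$, and $0\prec\Omega'_l\preceq2I$ for large $n$. So $\Omega'$ is a feasible competitor in both cases. In case (ii) we also have $\|U_l\|_\op\le2$.

Let $G_l=\Sigma^0_l-(\Omega_l')^{-1}$. Lemma \ref{Lcurv} and \eqref{pen} give
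\begin{equation}\label{basic}
0\ge\sum_l\Big\{\ip{W_l+G_l}{U_l}+\frac{\Phi(U_l)}8\Big\}+\sum_{\mathcal B}\frac{\chi(x_{ij})}{L+1}-C\lambda\sum_{\mathcal B\cap\bar E}\|x_{ij}\| .
\end{equation}
We bound the three terms that may be negative. Note that \eqref{dual} implies
\begin{equation}\label{fen}
|\ip YU|\le\Phi(U)/32+16\|Y\|_F^2\qquad\text{if }\|Y\|_\op\le1/32 .
\end{equation}
\begin{enumerate}
\item By Lemma \ref{Lnoise} and the choice of $A$,
\[
\sum_l|\ip{W_l}{U_l}|\le\sum_l\frac{\Phi(U_l)}{32}+\sum_{\mathcal B}\frac{\chi(x_{ij})}{2(L+1)} .
\]
\item We have $G_l=\Sigma^0_l(\Omega'_l-\Omega^0_l)(\Omega_l')^{-1}$, so $\rn{G_l}=o(1)$. Row $k$ of $\Omega'_l-\Omega^0_l$ has Euclidean norm at most $\sqrt d\lambda+\sqrt{2K}\lambda\,\mathbb I\{k\notin B\}$. Since $\rn{\Sigma^0_l-I}\le2\rho$, each row $i\in B$ of $G_l$ has Euclidean norm at most $C\lambda(1+\rho\sqrt K)$. Applying \eqref{fen} to the restriction of $G_l$ to $\mathcal B$ gives
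\[
|\ip{G_l}{U_l}|\le\Phi(U_l)/32+C|B|\lambda^2(1+\rho^2K).
\]
\item The last term of \eqref{basic} is at most $\sum_l\ip{Y_l}{U_l}$ in absolute value, where $Y_{l,ij}=C\lambda\sgn(U_{l,ij})$ on $\mathcal B\cap\bar E$ and $Y_{l,ij}=0$ elsewhere. Here $\|Y_l\|_\op=o(1)$ and $\|Y_l\|_F^2\le C|B|\lambda^2$, so \eqref{fen} applies again.
\end{enumerate}
Since $3/32<1/8$, these bounds and \eqref{basic} yield
\begin{equation}\label{up}
\sum_l\Phi(U_l)+\sum_{\mathcal B}\chi(x_{ij})\le C_2|B|\lambda^2(1+\rho^2K),
\end{equation}
where $C_2$ depends only on $d$ and $L$.

\emph{Step 3: there are no inaccurate rows.} By definition, $\sum_{\mathcal B}\chi(x_{ij})\ge K\lambda^2|B_1|$. To count $B_2$, define
\[
Y_{l,ij}=\frac{\sqrt K\lambda}{r_i}\,U_{l,ij}\quad\text{if }i\in B_2,\ j\notin B_1,\ \|x_{ij}\|>\tau,
\]
and $Y_{l,ij}=0$ otherwise. Each row of $Y_l$ has squared norm at most $K\lambda^2$. Each column has at most $K\lambda^2/\tau^2$ non-zero entries, because $j\notin B_1$. The Cauchy--Schwarz inequality on each row gives $\|Y_l\|_\op\le K\lambda^2/\tau=o(1)$. Moreover,
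\[
\sum_l\ip{Y_l}{U_l}=\sum_{i\in B_2}\sqrt K\lambda r_i\ge K\lambda^2|B_2|=\sum_l\|Y_l\|_F^2 .
\]
By \eqref{dual}, $\sum_l\Phi(U_l)\ge K\lambda^2|B_2|/2$. So \eqref{up} implies $K|B|/2\le C_2|B|(1+\rho^2K)$. With $K=8C_2$ and $\rho^2\le1/K$, this forces $B=\emptyset$.

Thus $\hat\Omega=\Omega'$, and \eqref{rows} gives $\err(\hat\Omega)\le C\lambda$ for both tunings. It also gives $\rn{\hat\Omega_l-\Omega^0_l}=o(1)$. A change of one entry by at most $r$ therefore respects the constraint in case (ii), and $\hat\Omega$ is an entrywise minimizer.

\emph{Step 4: no false edge for the first tuning.} Here $\lambda=\tau$. Suppose that $x=\hat\omega_{ij}\ne0$ for some $(i,j)\notin\bar E$, and let $\tilde\Omega$ be $\hat\Omega$ with this pair set to zero. Consider the identity
\[
\Sigma^0_l-\tilde\Omega_l^{-1}=\Sigma^0_l(\tilde\Omega_l-\Omega^0_l)\tilde\Omega_l^{-1}.
\]
The middle factor vanishes at $(i,j)$, and its entries are at most $C\tau$ in absolute value. The outer factors are within $3\rho$ of $I$ in the norm $\rn\cdot$. So the $(i,j)$ entry of the product is at most $C\rho\tau$ in absolute value. Lemma \ref{Lcurv}, \eqref{pen} and the inequality $\|x\|^2+\chi(x)\ge\tau\|x\|$ give
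\[
Q(\hat\Omega)-Q(\tilde\Omega)\ge\Big\{\frac\tau{8L}-2\sqrt L\,(C_0\delta+C\rho\tau)\Big\}\|x\| .
\]
By the choice of $A$, the right side is positive when $\rho$ is small. Since $\tilde\Omega$ is feasible, this contradicts the minimality of $\hat\Omega$.
\end{proof}

\subsection{Proof of relevant lemmas}

\begin{proof}[Proof of Lemma \ref{Lsym}]
Let $y,g\in\one^\perp$ be unit vectors. The numbers $\ip y{\pi g}$ average to zero over the permutations $\pi$. They are not all zero, because the vectors $\pi g$ span $\one^\perp$. Their maximum is thus positive, and by compactness it is at least some $c_L>0$. By separation, the convex hull of the vectors $\pi g$ contains the ball of radius $c_L$ in $\one^\perp$. After scaling, the claim follows from the convexity and invariance of $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcov}]
Expanding the product shows that
\[
R_l:=D_l\hat\Omega_lD_l=D_l+\Sigma^0_l(\hat\Omega_l-\Omega^0_l)\Sigma^0_l .
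\]
Hence $R_l\succeq0$ and $\|R_l-D_l\|_\infty\le2t$. On the diagonal, \eqref{kkt} reads $\sum_l\hat\Omega_{l,ii}(D_{l,ii}-W_{l,ii})=0$. Therefore $\sum_l\hat\Omega_{l,ii}R_{l,ii}=O(t)$. The terms of this sum are non-negative and $\hat\Omega_{l,ii}\ge1/2$, so $R_{l,ii}=O(t)$. Positive semidefiniteness gives $\|R_l\|_\infty=O(t)$, and thus $\|D_l\|_\infty=O(t)$.

Finally, $D_l=(D_l\hat\Omega_l^{1/2})\hat\Sigma_l^{1/2}$. For index sets $\mathcal I,\mathcal J$ of size $m$, this gives
\[
\|(D_l)_{\mathcal{IJ}}\|_*\le\Big(\sum_{i\in\mathcal I}R_{l,ii}\Big)^{1/2}\Big(\sum_{j\in\mathcal J}\hat\Sigma_{l,jj}\Big)^{1/2}=O(m\sqrt t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcurv}]
For population $l$, the remainder after the linear term is $\sum_k\{z_k-\log(1+z_k)\}$, where the $z_k>-1$ are the eigenvalues of $(\Omega'_l)^{-1/2}U_l(\Omega'_l)^{-1/2}$. By the Courant--Fischer formula, $|z_k|$ is at least half the absolute value of the corresponding eigenvalue of $U_l$. The claim follows from the inequalities $z-\log(1+z)\ge H(z)/2$ and $H(z/2)\ge H(z)/4$.
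\end{proof}

\begin{proof}[Proof of Lemma \ref{Lnoise}]
If $\|U\|_\op\le2$, then $\Phi(U)\ge\|U\|_F^2/4$. The first claim follows from $\|W_l\|_\infty\le C\delta$ and the scalar inequality $C\delta|z|\le z^2/128+C_0\min\{\delta|z|,\delta^2\}$.

Now let $p\le c_1n$, and let $\kappa\ge1$ be a constant. For a symmetric set $T$ of $k\ge1$ index pairs, let $\mathcal K_T$ be the set of symmetric matrices $U$ supported on $T$ with $\Phi(U)\le\kappa k\delta^2$. This is a symmetric convex body of dimension at most $k$. It has a subset $\mathcal N_T$ of at most $5^k$ points with $\mathcal K_T\subset\mathcal N_T+\mathcal K_T/2$. Thus the supremum of $|\ip{W_l}\cdot|$ over $\mathcal K_T$ is at most twice its maximum over $\mathcal N_T$.

For $U\in\mathcal N_T$, clip the eigenvalues to $[-1,1]$ to obtain a matrix $U^\circ$. Then
\[
\|U^\circ\|_\op\le1,\qquad \|U^\circ\|_F^2/2+\|U-U^\circ\|_*=\Phi(U)\le\kappa k\delta^2 .
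\]
Apply \eqref{HW} to $U^\circ$ with $z=4k\log p$. The total failure probability over all $k$, $T$ and $U\in\mathcal N_T$ is at most $\sum_{k\ge1}2(5/p^2)^k\to0$. For $U-U^\circ$, use $\|W_l\|_\op\le C\sqrt{c_1}$. With high probability, for all $T$,
\[
\sup_{U\in\mathcal K_T}|\ip{W_l}U|\le C(\sqrt\kappa+\sqrt{c_1}\,\kappa)k\delta^2\le\kappa k\delta^2/64 ,
\]
if $\kappa$ is large and $c_1$ is small. If $U$ is supported on $T$ but lies outside $\mathcal K_T$, then $\{\kappa k\delta^2/\Phi(U)\}U\in\mathcal K_T$ by convexity. Hence every symmetric $U$ supported on $T$ satisfies
\begin{equation}\label{sparse}
|\ip{W_l}U|\le\{\Phi(U)+\kappa k\delta^2\}/64 .
\end{equation}

For general $U$, write $U=U'+U''$, where $U''$ keeps the entries that exceed $\delta$ in absolute value. Let $k$ be their number. Convexity and $H(2z)\le4H(z)$ give
\[
\Phi(U'')\le2\Phi(U)+\|U'\|_F^2\le2\Phi(U)+\delta\sum_{i,j}|U'_{ij}| .
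\]
Apply \eqref{sparse} to $U''$, and use $|\ip{W_l}{U'}|\le C\delta\sum_{i,j}|U'_{ij}|$. The claim follows because $k\delta^2+\delta\sum_{i,j}|U'_{ij}|=\sum_{i,j}\min\{\delta|U_{ij}|,\delta^2\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bellec(2018)]{bel} Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem[Bhowal et al.(2025)]{b25} Bhowal, S. R., Paul, D., Basak, G. K., and Das, S. (2025). Statistical inference using debiased group graphical lasso for multiple sparse precision matrices. arXiv:2510.04683.
\bibitem[Bhowal et al.(2026)]{b26} Bhowal, S. R., Paul, D., Basak, G. K., and Das, S. (2026). Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.
\bibitem[Choi et al.(2010)]{choi} Choi, N. H., Li, W., and Zhu, J. (2010). Variable selection with the strong heredity constraint and its oracle property. \emph{Journal of the American Statistical Association}, 105:354--364.
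\bibitem[Danaher et al.(2014)]{dan} Danaher, P., Wang, P., and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{Journal of the Royal Statistical Society, Series B}, 76:373--397.
\bibitem[Guo et al.(2011)]{guo} Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2011). Joint estimation of multiple graphical models. \emph{Biometrika}, 98:1--15.
\bibitem[Hoff(2017)]{hoff} Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. \emph{Computational Statistics \& Data Analysis}, 115:186--198.
\bibitem[Kolb et al.(2023)]{kolb} Kolb, C., M\"uller, C. L., Bischl, B., and R\"ugamer, D. (2023). Smoothing the edges: Smooth optimization for sparse regularization using Hadamard overparametrization. arXiv:2307.03571.
\bibitem[Loh and Wainwright(2017)]{lw} Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. \emph{Annals of Statistics}, 45:2455--2482.
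\bibitem[Meinshausen(2008)]{mein} Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. \emph{Statistics \& Probability Letters}, 78:880--884.
\bibitem[Ravikumar et al.(2011)]{rav} Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics}, 5:935--980.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhang and Zhang(2012)]{zz} Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science}, 27:576--593.
\bibitem[Zhang et al.(2017)]{zwj} Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics}, 11:752--799.
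\end{thebibliography}
\end{document}
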